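# The Price of Universal Post-Detection Inference for Trend Filtering with Arbitrary Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the knots of a piecewise polynomial fit are chosen from the data, confidence intervals can be made valid for every detection method by using a critical value that is simultaneous over all knot sets. We determine how fast this value grows for trend filtering of fixed degree $r$, with independent Gaussian errors of common variance and a fixed confidence level. In the worst case over $n$ distinct inputs, its order is $\sqrt{\log n}$ for $r=0$, $n^{1/6}$ for $r=1$, and $\sqrt n$ for every $r\ge3$. For $r=2$ it lies between $n^{1/6}$ and $n^{1/6}\sqrt{\log n}$, so the exponent is identified for every degree. The polynomial lower bounds are reached by least squares selection from a prescribed family of knot sets. We also give explicit intervals that are valid in finite samples for all inputs, with known or unknown variance. Their critical values are $O(\sqrt{\log n})$ for every degree when the gaps between inputs are comparable, and with high probability when the inputs are sampled from a density bounded above and below on an interval.

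## 1 Introduction

Locating the changes in a trend is seldom the end of an analysis. One also wants to know how large the changes are and whether noise could have produced them. The usual standard errors do not settle this, because the locations and the sizes are estimated from the same observations.

We consider the model
$$y_i=f_i+\sigma\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
observed at inputs $x_1<\dots<x_n$. The errors $\varepsilon_i$ are independent standard normal variables, and $f\in\mathbb R^n$ is arbitrary. A detection method selects a set of knots, and a piecewise polynomial of degree $r$ with these knots is refitted by least squares. Trend filtering (Tibshirani, 2014, 2022) is the leading example, and it is defined for arbitrary inputs.

Much of the work on post-detection inference conditions on the output of a particular algorithm. Examples are Hyun et al. (2018), Jewell et al. (2022), and Mehrizi and Chenouri (2021), who treat their PRUTF algorithm. Conditional intervals often have infinite expected length (Kivaranovic and Leeb, 2021). Randomizing the data avoids this at some cost in detection (Leiner et al., 2021).

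The universal approach of Berk et al. (2013) instead covers all models at once. Its critical value, the PoSI constant, is valid after any selection, including cross-validation and visual inspection. Mehrizi and Chenouri (2021) set this approach aside as intractable and too wide. They also propose a locality principle, namely that only neighboring change points matter for inference about a given one. The two points are connected: where locality holds, universal inference should be cheap despite the exponential number of knot sets. We ask how far locality holds, and what universal inference costs when it fails.

For general designs with about $n$ regressors, the PoSI constant ranges from order $\sqrt{\log n}$ to the Scheffé order $\sqrt n$ (Berk et al., 2013). Bachoc et al. (2018) sharpen this under a restricted isometry condition, which is not suited to the highly collinear columns of a spline design. Fang et al. (2020), Fryzlewicz (2024) and Jia et al. (2024) obtain simultaneous thresholds for statistics computed on windows. In a spline fit, however, the smoothness constraints make each estimate depend on all the knots.

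Under Lebesgue measure this dependence decays geometrically (Demko, 1977; Shadrin, 2001; Passenbrunner and Shadrin, 2014). Keryan and Passenbrunner (2020) extend the uniform stability of spline projections to continuous positive densities. These results do not cover the empirical measure of arbitrary inputs. To our knowledge, the worst-case PoSI constant of trend filtering has not been determined for any $r\ge1$.

### 1.1 Summary

Our results, for fixed degree and confidence level, are as follows.

- The main result, Theorem 5, gives the order of the largest PoSI constant over all choices of $n$ inputs.

  | Degree | $r=0$ | $r=1$ | $r=2$ | $r\ge3$ |
  |---|---|---|---|---|
  | Lower bound | $\sqrt{\log n}$ | $n^{1/6}$ | $n^{1/6}$ | $\sqrt n$ |
  | Upper bound | $\sqrt{\log n}$ | $n^{1/6}$ | $n^{1/6}\sqrt{\log n}$ | $\sqrt n$ |

  The lower bounds concern the changes at the knots. The upper bounds also cover fitted values and derivatives. The number and spacing of the knots are unrestricted.

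- The polynomial lower bounds arise from heaped or nearly duplicated inputs. They are reached by a least squares choice among prescribed models of equal dimension (Theorem 3).

- We give a critical value that is valid for all inputs and is computed from the selected model in $O(n^2)$ operations. It is $O(\sqrt{\log n})$ when the gaps are comparable, and with high probability for samples from a density bounded above and below. For the discontinuous models of PRUTF it has this order on all inputs (Theorem 1). The variance may be unknown (Theorem 2).

Section 2 sets up the problem, and Section 3 constructs the intervals. Section 4 shows how locality can fail. Section 5 gives the worst-case upper bounds and the main theorem. A discussion follows in Section 6, and the proofs are in the appendices.

## 2 Notations and Preliminaries

### 2.1 Notations

An *index interval* is a set of consecutive indices, and a *gap* is a difference $x_{i+1}-x_i$. For a vector $v$, we write $v_I$ for $v$ with its entries outside $I$ set to zero. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

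The degree $r\ge0$ and the level $\alpha\in(0,1)$ are fixed, and $n\ge r+2$. Positive constants $c,C$ may change from line to line. They depend only on $r$, $\alpha$ and, where it appears, a bound $\Lambda$. We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$ for all large $n$.

### 2.2 Trend Filtering with Arbitrary Inputs

For $t=1,\dots,n-r-1$, let
$$D_tg=g[x_t,\dots,x_{t+r+1}]$$
be the divided difference of $g\in\mathbb R^n$ on the *window* $\{t,\dots,t+r+1\}$. Up to positive factors, the $D_t$ are the rows of the trend filtering penalty matrix $D$. A *knot set* is any $T\subseteq\{1,\dots,n-r-1\}$. Its model is
$$S_T=\{g:\ D_tg=0\ \text{ for all } t\notin T\},$$
and $P_T$ is the orthogonal projection onto $S_T$.

Write $T=\{t_1<\dots<t_J\}$, with $t_0=0$ and $t_{J+1}=n-r$. The *pieces* of $T$ are
$$I_j=\{t_j+1,\dots,t_{j+1}+r\},\qquad j=0,\dots,J.$$
Each piece has at least $r+1$ indices, and adjacent pieces share $r$ of them. An element of $S_T$ is given on each $I_j$ by a polynomial $p_j$ of degree at most $r$. The only constraint is that $p_{j-1}$ and $p_j$ agree at their shared inputs.

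A run of knots $\{\tau-r,\dots,\tau\}$, truncated to $\{1,\dots,n-r-1\}$, allows a complete break between $x_\tau$ and $x_{\tau+1}$. We say that $T$ is of *break type* if it is a union of such runs. PRUTF (Mehrizi and Chenouri, 2020) selects sets of this type. For $r=0$, every knot set is of this type.

### 2.3 Universal Post-Detection Inference

Call $\ell\in\mathbb R^n$ *local* for $T$ if it is supported on one piece or two adjacent pieces, and $P_T\ell\ne0$. The main example is $\ell=D_t^\top$ for $t\in T$, which measures the change at a knot. Values and derivatives of a fitted polynomial also have this form.

The target is $\ell^\top P_Tf$, which equals $\ell^\top f$ when $f\in S_T$. We use the intervals
$$\ell^\top P_Ty\ \pm\ \kappa\,\sigma\,\|P_T\ell\|.\tag{2}$$
Define the *contrast* $u=P_T\ell/\|P_T\ell\|$. The interval (2) covers its target exactly when $|\langle u,\varepsilon\rangle|\le\kappa$.

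Let $K_r(x)$ be the $1-\alpha$ quantile of the maximum of $|\langle u,\varepsilon\rangle|$ over all $T$ and all $\ell=D_t^\top$ with $t\in T$. This is the PoSI constant with the polynomial terms kept in every model. It is the smallest constant $\kappa$ for which (2) is valid after every rule for choosing $T$ and $t$. Let $K_r^+(x)\ge K_r(x)$ be the corresponding quantile when $\ell$ ranges over all local vectors.

## 3 Post-Detection Inference

### 3.1 Known Error Variance

The following critical value does not require enumerating the knot sets. Put $b_n=\sqrt{2\log(n(n+1)/\alpha)}$.

**Algorithm 1.** Given $T$ and a local vector $\ell$:

1. Compute the contrast $u$.
2. For an index interval $I$, set $d(I)=\min(|I|,r+1)$ if $I$ lies in one piece, and $d(I)=|I|$ otherwise.
3. Return
$$\kappa(T,\ell)=\min_{\mathcal I}\ \sum_{I\in\mathcal I}\|u_I\|\Big(\sqrt{d(I)}+b_n\Big),\tag{3}$$
where $\mathcal I$ ranges over the partitions of $\{1,\dots,n\}$ into index intervals.

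Step 1 solves a banded linear system. Step 3 takes $O(n^2)$ operations by dynamic programming over the last interval of the partition.

**Theorem 1.** *Suppose that $y$ follows model (1).*

*a) For all inputs and all $f$, with probability at least $1-\alpha$, the intervals (2) with $\kappa=\kappa(T,\ell)$ cover their targets simultaneously for all $T$ and all local $\ell$. Moreover, $\kappa(T,\ell)\le\sqrt n+b_n$.*

*b) For all inputs, $\kappa(T,\ell)\le C\sqrt{\log n}$ whenever $T$ is of break type.*

*c) If the ratio of any two gaps is at most $\Lambda$, then $\kappa(T,\ell)\le C\sqrt{\log n}$ for all $T$ and all local $\ell$.*

*d) Let the inputs be the order statistics of an independent sample, independent of the errors, from a density on a bounded interval. Suppose that the ratio of any two values of the density is at most $\Lambda$. Then the conclusion of c) holds with probability at least $1-1/n$ over the inputs.*

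The proof is in Appendix A. Part c) includes equally spaced inputs and agrees with what the classical decay estimates suggest. Part d) needs a further argument, because random gaps have unbounded ratios and a detector may place its knots in the most irregular regions.

### 3.2 Unknown Error Variance

Mehrizi and Chenouri (2021) suggest a median estimator of $\sigma$. A calibrated version preserves finite-sample validity for every signal.

Take $M=\lfloor n/(r+2)\rfloor$ disjoint windows, and let $Z$ be the $\lceil M/2\rceil$-th smallest of the corresponding values $|D_ty|/\|D_t\|$. For fixed $\alpha'\in(0,1-\alpha)$, define $\widehat\sigma=Z/z$, where $z$ solves
$$\Pr\big\{\mathrm{Bin}(M,\,2\Phi(z)-1)\ge\lceil M/2\rceil\big\}=\alpha'.$$

**Theorem 2.** *Suppose that $y$ follows model (1), with arbitrary inputs.*

*a) For every $f$, the intervals of Theorem 1 with $\sigma$ replaced by $\widehat\sigma$ have simultaneous coverage at least $1-\alpha-\alpha'$.*

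*b) If $Df$ has $o(n)$ nonzero entries, then $\widehat\sigma/\sigma\to1$ in probability.*

The proof is in Appendix B.

## 4 A Critique of the Locality Principle

Theorem 1 supports the locality principle for break-type models, and for regular or random inputs. For splines on arbitrary inputs the principle fails. The estimated change at one knot can depend on a long chain of other knots, and their selection effects add up.

**Theorem 3.** *Let $r\ge1$ and $f=0$ in model (1). For every large $n$ there are distinct inputs and a family $\mathcal T$ of knot sets, all of the same size and all containing a common knot $t$, with the following property. Let $\widehat T$ minimize $\|y-P_Ty\|$ over $\mathcal T$, and let*
$$\widehat Z=\frac{D_tP_{\widehat T}\,y}{\sigma\|P_{\widehat T}D_t^\top\|}$$
*be the usual statistic for the change at $t$. With probability tending to one,*

*a) $|\widehat Z|\ge c\,n^{1/6}$ if $r\in\{1,2\}$;*

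*b) $|\widehat Z|\ge c\sqrt n$ if $r\ge3$.*

The proof is in Appendix C. In part a), the inputs form about $n^{1/3}$ heaps of about $n^{2/3}$ points each, with a few isolated points between them. The contrast is a zigzag that nearly vanishes on the heaps. Moving a knot from one isolated point to its neighbor changes the amplitude of the zigzag by a constant factor.

In part b), a close pair of inputs does the work of a whole heap. Each local choice of knots multiplies the amplitude by $r-1$ or by $1/(r-1)$, and the number of choices is proportional to $n$.

## 5 Optimal Post-Detection Critical Values

We now show that, for linear and quadratic trend filtering, no inputs give a larger exponent than heaped inputs.

**Theorem 4.** *For all inputs $x_1<\dots<x_n$,*

*a) $K_1^+(x)\le C\,n^{1/6}$;*

*b) $K_2^+(x)\le C\,n^{1/6}\sqrt{\log n}$.*

The proof is in Appendix D. For $r=1$, the tail of a contrast loses a fixed fraction of its squared norm within every $O(n^{1/3})$ pieces. A direct count of the positions of these pieces would cost a factor $\sqrt{\log n}$. We remove it by showing that slow decay requires knots that are isolated among the inputs.

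**Remark 1.** No such decay holds for $r=2$. Take the inputs $i$ and $i+\delta$ for $i=1,\dots,n/2$, and let $v_i$ be the vector that takes the difference within the $i$-th pair. Declare every window to be a knot except those made of two complete pairs. As $\delta\to0$, the excluded rows become proportional to $v_i+v_{i+1}$, and each knot row becomes proportional to some $v_i$. Every knot contrast therefore converges to a multiple of $\sum_i(-1)^iv_i$, which is spread evenly over the whole sample.

Part b) rests on rigidity. A parabola has slopes of equal magnitude at its two roots. As a result, a long chain with little decay has a shape that is nearly determined by the inputs, leaving the detector little to choose.

**Theorem 5.** *For fixed $r$ and $\alpha$, with suprema over all inputs $x_1<\dots<x_n$,*
$$\sup_xK_0(x)\asymp\sqrt{\log n},\qquad \sup_xK_1(x)\asymp n^{1/6},\qquad \sup_xK_r(x)\asymp\sqrt n\quad(r\ge3).$$
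*For $r=2$ and all large $n$,*
$$c\,n^{1/6}\le\sup_xK_2(x)\le C\,n^{1/6}\sqrt{\log n}.$$
*The same statements hold for $K_r^+$.*

The proof is in Appendix E.

## 6 Discussion

Universal post-detection inference costs a factor of order $\sqrt{\log n}$ for the discontinuous models of PRUTF, whatever the inputs. It costs the same for splines on the regular and random inputs of Theorem 1. On arbitrary inputs, the exponent of the worst-case price is $1/6$ for linear and quadratic trend filtering. From the cubic case on, no constant critical value improves on the order of Scheffé's method for all inputs.

The guarantees here are simultaneous, not conditional on the detected set. We have not optimized the constants in Algorithm 1 or studied it numerically. Two questions remain open. One is whether the factor $\sqrt{\log n}$ is needed for $r=2$. The other is whether the trend filtering path itself, as opposed to the least squares rule of Theorem 3, can reach the worst-case orders.

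## Appendix

The upper bounds use the following property of a contrast $u\in S_T$. If $\ell$ is supported on $I_{j_0-1}\cup I_{j_0}$, then
$$\langle u,w\rangle=0\quad\text{for every } w\in S_T \text{ that vanishes on } I_0,\dots,I_{j_0}.\tag{4}$$
Indeed, $\langle P_T\ell,w\rangle=\langle\ell,w\rangle=0$. We take $w$ to be a cutoff of $u$, a classical device for spline and finite element projections (Douglas et al., 1975). Reflecting the inputs exchanges left and right, so we treat only the indices to the right. Throughout, $p_j$ is the polynomial of $u$ on $I_j$.

### A Proof of Theorem 1

**a)** For an orthogonal projection $P$ of rank $d$, Gaussian concentration gives
$$\Pr\{\|P\varepsilon\|>\sqrt d+b\}\le e^{-b^2/2}.\tag{5}$$
Apply this with $b=b_n$ to two spaces for each of the $n(n+1)/2$ index intervals $I$: all vectors supported on $I$, and those that are polynomial of degree at most $r$ on $I$. With probability at least $1-\alpha$, all these bounds hold. On that event $|\langle u_I,\varepsilon\rangle|\le\|u_I\|(\sqrt{d(I)}+b_n)$ for all $T,\ell,I$. Summing over a partition proves coverage. The partition with one interval gives the last claim.

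**b)** The projection $P_T$ is block diagonal over the segments between breaks, and each segment lies in a piece. A piece with more than $r+1$ indices lies in a single segment. Hence $\ell$, and therefore $u$, is supported on at most $2r+2$ segments. The partition into segments gives $\kappa(T,\ell)\le\sqrt{2r+2}\,(\sqrt{r+1}+b_n)$.

**c) and d)** By part b), we may assume $r\ge1$. We first construct a cutoff, using the sign-counting argument familiar from B-splines (de Boor, 2001).

**Lemma 1.** *Let $\tau_0<\dots<\tau_r$ be knots, let $p$ be a polynomial of degree at most $r$, and let $Q$ be a real interval containing $x_{\tau_0+1},\dots,x_{\tau_r+r+1}$. There is $w\in S_{\{\tau_0,\dots,\tau_r\}}$ with $w_i=0$ for $i\le\tau_0+r$, with $w_i=p(x_i)$ for $i>\tau_r$, and with $|w_i|\le C\max_Q|p|$ for $i\le\tau_r+r+1$.*

*Proof.* Rescale so that $Q=[0,1]$, and extend the inputs to an increasing sequence indexed by $\mathbb Z$. Write $\nabla^kw(i)=w[x_i,\dots,x_{i+k}]$.

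Fix $0\le k\le r$. Consider the sequences that vanish far to the left and have $\nabla^{r+1}w$ supported on $\{\tau_0,\dots,\tau_{r-k}\}$. They form a space of dimension $r-k+1$. Each vanishes for $i\le\tau_0+r$ and is polynomial for $i>\tau_r$. Requiring that polynomial to have degree at most $k$ imposes $r-k$ conditions, so there is a nonzero solution $w_k$.

The sequence $\nabla^{k+1}w_k$ is nonzero and finitely supported. Differencing such a sequence adds at least one sign change. Since $\nabla^{r+1}w_k$ has at most $r-k$ sign changes, $\nabla^{k+1}w_k$ has none. We may therefore normalize so that $\nabla^kw_k$ increases from $0$ to $1$.

For $l<k$ and $i+l\le\tau_r+r+1$,
$$\nabla^lw_k(i)=\sum_{i'<i}(x_{i'+l+1}-x_{i'})\,\nabla^{l+1}w_k(i').$$
The nonzero terms involve only inputs in $Q$, so their weights sum to at most $l+1$. By downward induction, $|\nabla^lw_k(i)|\le r!$ in this range.

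Newton's formula now shows that the polynomial $\pi_k$ representing $w_k$ on the right is monic of degree $k$, with bounded coefficients. Thus $p=\sum_kc_k\pi_k$ with $|c_k|\le C\max_Q|p|$. Take $w=\sum_kc_kw_k$. ∎

*Step 1: blocks.* Group the pieces $I_{j_0+1},\dots,I_{J-1}$ into consecutive blocks of $2r+1$ pieces, leaving a bounded number at the end. Let $B=I_j\cup\dots\cup I_{j+2r}$ be a block. Suppose that its $m$ inputs span an interval $Q$ of length $L$. Let $I_k$ be its piece of largest span, which is at least $L/(2r+1)$.

If $k\ge j+r$, use Lemma 1 with the knots $t_{k-r},\dots,t_k$ to pass from $0$ to $p_k$, and continue as $u$. Otherwise, use the reflected lemma with $t_{k+1},\dots,t_{k+r+1}$ to follow $u$ through $I_k$ and then pass to $0$, and subtract the result from $u$.

In both cases we obtain a vector $w$ to which (4) applies. It vanishes to the left of $B$ and equals $u$ to the right of $B$. On $B$ it satisfies $|w_i|\le|u_i|+C\max_Q|p_k|$. Hence
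$$\sum_{i>\max B}u_i^2\le\|u_B\|\Big(\|u_B\|+C\sqrt m\max_Q|p_k|\Big).\tag{6}$$

*Step 2: regular blocks.* Fix a small $\nu>0$. Call $B$ *regular* if the following holds: for every run of at least $r+1$ of its inputs with span at least $L/(2r+1)$, and for any $r$ real intervals of length $\nu L$, more than $\nu m$ inputs of the run lie outside those intervals.

Center the intervals at the real parts of the roots of $p_k$. At an input $x\in Q$ outside them, $\max_Q|p_k|\le(1+2/\nu)^r|p_k(x)|$. For a regular block, the right side of (6) is therefore at most a constant times $\|u_B\|^2$. Consequently, for some $q=q(r,\nu)<1$,
$$\sum_{i>\max B}u_i^2\le q\sum_{i\ge\min B}u_i^2.\tag{7}$$

*Step 3: irregular blocks.* If $\nu\le1/(r(4r+2))$, an irregular block has both of the following properties.

- (i) Some set of at most $2\nu m+r$ of its gaps has total length at least $L/(4r+2)$. Take the gaps of the offending run that are not contained in the union of the $r$ intervals.
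- (ii) If $\nu m<1$, some gap is at most $\nu L$. In this case at least $r+1$ inputs lie in $r$ intervals.

In case c), for small $\nu$, property (i) forces $m\le m_0(r,\Lambda)$. Property (ii) then fails once $\nu<1/(\Lambda m_0)$. So every block is regular.

In case d), represent the uniform spacings by independent standard exponential variables $E_i$. After a common rescaling, the $i$-th gap lies in $[E_i,\Lambda E_i]$. Property (i) implies that at most $k=\lfloor2\nu m\rfloor+r$ of the block's $m-1$ exponentials carry a fraction at least $a=1/((4r+2)\Lambda)$ of their sum. If $\nu m<1$, property (ii) implies that one of them is at most $\Lambda\nu$ times their sum.

Let $P_m$ be the probability that these consequences hold. A union bound and the binomial formula for a beta tail give, for $k<m-1$,
$$P_m\le\binom mk^2(1-a)^{m-1-k}.$$
Hence $P_m\le Ce^{-4c_0m}$ for some $c_0>0$, uniformly in small $\nu$. For fixed $m$, we also have $P_m\to0$ as $\nu\to0$. We may thus fix $\nu$ so that $\sum_mP_m^{1/2}e^{c_0m}\le1/2$.

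Consecutive blocks share exactly $r$ indices, and blocks two apart are disjoint. A chain of blocks is determined by its first index and its sizes $m_1,m_2,\dots$. By considering the odd and even blocks separately, the probability that all its blocks are irregular is at most $\prod_iP_{m_i}^{1/2}$. The probability that some such chain has $\sum_im_i>(2/c_0)\log n$ is therefore at most $n\cdot n^{-2}\sum_{k\ge1}2^{-k}=1/n$. Outside this event, every run of irregular blocks, for every $T$, contains $O(\log n)$ indices.

*Step 4: summation.* Let $B_1,B_2,\dots$ be the regular blocks, and put $G_k=\sum_{i\ge\min B_k}u_i^2$. By (7), $G_{k+2}\le qG_k$.

The indices from the start of $B_k$ to the start of $B_{k+1}$, or to $n$ for the last block, are covered by a bounded number of intervals with $d(I)=O(\log n)$. The same holds from $I_{j_0-1}$ to the first regular block, or to $n$ if there is none. A cover can be trimmed to a partition without increasing the sum in (3). The right side therefore contributes at most
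$$C\sqrt{\log n}\,\Big(1+\sum_k\sqrt{G_k}\Big)\le C\sqrt{\log n}$$
to (3), and so does the left side. ∎

### B Proof of Theorem 2

**a)** The $M$ variables $D_ty/\|D_t\|$ are independent normal variables with variance $\sigma^2$. Each lies in $(-\sigma z,\sigma z)$ with probability at most $2\Phi(z)-1$. Hence $\Pr(\widehat\sigma<\sigma)\le\alpha'$. A union bound with Theorem 1 a) proves the claim.

**b)** All but $o(M)$ of these variables are centered. Thus $Z/\sigma\to\Phi^{-1}(3/4)$ in probability, and $z$ has the same limit. ∎

### C Proof of Theorem 3

*A common scheme.* Let $N$ be odd. Each construction has $N-1$ switches with two positions. A setting of the switches determines a knot set $T$ and amplitudes
$$s_0=1,\qquad s_i=(-1)^r\beta^{\pm1}s_{i-1},\quad i=1,\dots,N-1.\tag{8}$$
Here $\beta=\beta(r)>1$, and switch $i$ chooses the exponent. The family $\mathcal T$ consists of the settings in which switch 1 has exponent $-1$ and switches $2k-1$ and $2k$ have opposite exponents. Thus $s_i=1$ for even $i$, and $|s_i|\in[1/\beta,\beta]$ for all $i$.

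Let $u_T$ be the contrast at the common knot $t$. We pass to a limit in which some inputs coincide. For a given small $\eta>0$, we verify the following properties of the limits of $P_T$ and $u_T$, with constants independent of $\eta$.

- (P1) There are subspaces $H\subset V$, independent of $T$, with $\dim V\le CN$ and $\operatorname{range}P_T\subset V$. There are vectors $z_T\in V\cap H^\perp$ such that, with $\bar z_T=z_T/\|z_T\|$,
$$\|P_T-P_H-\bar z_T\bar z_T^\top\|\le C\eta,\qquad\min_\pm\|u_T\pm\bar z_T\|\le C\eta.$$
- (P2) The vector $z_T$ is the sum of a fixed vector of bounded norm and $(N-3)/2$ further vectors, all with fixed disjoint supports. Each further vector is freely chosen, by one pair of switches, to be a copy of $\zeta^+$ or $\zeta^-$. These are distinct nonzero vectors that depend only on $r$.

By (P2), $\|z_T\|\asymp\sqrt N$. The better of the two choices contributes to $\langle z_T,\varepsilon\rangle$ a variable with mean $\|\zeta^+-\zeta^-\|/\sqrt{2\pi}>0$. So, with probability tending to one,
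$$\max_{T\in\mathcal T}\langle\bar z_T,\varepsilon\rangle\ge c\sqrt N,\qquad\|P_V\varepsilon\|^2\le CN.$$
The least squares choice maximizes $\|P_T\varepsilon\|^2$. By (P1), it satisfies $\langle\bar z_{\widehat T},\varepsilon\rangle^2\ge(c^2-C\eta)N$. For small fixed $\eta$, a second use of (P1) gives $|\langle u_{\widehat T},\varepsilon\rangle|\ge c\sqrt N/2$.

Since $\mathcal T$ is finite, we can choose distinct inputs for which all $P_T$ and $\pm u_T$ are within $1/n$ of their limits. On the event $\|\varepsilon\|^2\le2n$, this changes the preceding quantities by $O(1)$. It remains to construct families with $N\asymp n^{1/3}$ and $N\asymp n$.

**a)** Place at least $W=\lceil N^2/\eta^2\rceil$ inputs near each of the integers $1,\dots,rN$, and call these groups heaps. Place single inputs at $ri+1/3$ and $ri+2/3$ for $i=1,\dots,N-1$. This is possible with $N\asymp n^{1/3}$ for fixed $\eta$. Any remaining inputs are added to a heap.

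Switch $i$ chooses a junction $\xi_i\in\{ri+1/3,\ ri+2/3\}$. Let $T$ consist of the windows that have a junction as an interior point. Then $S_T$ consists of the continuous piecewise polynomials $(g_0,\dots,g_{N-1})$ with these junctions, and it has dimension $rN+1$.

We take $\xi_1=r+1/3$, and let $t$ be the window ending at the input $r+2/3$. On $S_T$, the functional $D_t$ is a nonzero multiple of
$$\lambda(g)=(g_1-g_0)(r+2/3).$$

Let each heap collapse to its integer. Evaluation at the inputs remains injective, so $P_T$ and the normalized representer of $\lambda$ converge. Let $V$ be the space of vectors that are constant on each heap, and let $H$ be its subspace of vectors that vanish at the single inputs.

Put $\pi(x)=\prod_{l=1}^r(x-l)$, and let $z_T$ have the polynomials $s_i\pi(x-ri)$. It vanishes on the heaps. Continuity at $\xi_i=ri+o$ requires
$$\frac{s_i}{s_{i-1}}=\frac{\pi(r+o)}{\pi(o)}=(-1)^r\prod_{l=0}^{r-1}\frac{l+o}{l+1-o}.$$
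This is (8), with $\beta=2$ for $r=1$ and $\beta=5/2$ for $r=2$. For odd $i$, the value of $z_T$ at $ri+2/3$ is $\pi(r+2/3)$ in one position of the switch and $\beta^{-2}\pi(r+2/3)$ in the other. This proves (P2), and also gives
$$\lambda(z_T)=(\beta^{-2}-1)\,\pi(r+2/3)\ne0.$$

For (P1), take $g\in S_T$ with $\|g\|=1$, and let $v\in\mathbb R^{rN}$ list its values on the heaps. Then
$$\|v\|_1\le\sqrt{rN/W}\le C\eta/\sqrt N.$$
Write $g_i$ as $c_i\pi(x-ri)$ plus the polynomial of degree less than $r$ that interpolates its $r$ heap values. By continuity, $c_i/s_i-c_{i-1}/s_{i-1}$ is bounded by a constant times the sum of the absolute heap values of $g_{i-1}$ and $g_i$. Summing over $i$ gives $|c_i-c_0s_i|\le C\|v\|_1$.

It follows that $g-c_0z_T$ has norm at most $C\eta$ on the single inputs, and that $|\lambda(g-c_0z_T)|\le C\eta/\sqrt N$. In particular, $g$ is within $C\eta$ of $H\oplus\operatorname{span}(z_T)$. That space also has dimension $rN+1$, which proves the first bound in (P1).

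If in addition $g\perp z_T$, then $|c_0|\,\|z_T\|\le C\eta$, and so $|\lambda(g)|\le C\eta/\sqrt N$. On the other hand, $|\lambda(\bar z_T)|\ge c/\sqrt N$. This proves the second bound.

**b)** Put $d=r-2\ge1$. Take as inputs the integers $-1,0,\dots,(N-1)d+1$ and the points $id+\delta$ for $i=0,\dots,N-1$. These are $(N-1)(r-1)+4$ inputs, so we may take $N\asymp n$ and place the remaining ones further to the right. Let $v_i$ have entry $1$ at $id+\delta$, entry $-1$ at $id$, and zeros elsewhere.

Exactly $r+1$ inputs lie in $[(i-1)d,\ id+\delta]$. Two windows contain them all, one with an extra input on the left and one with an extra input on the right. Switch $i$ declares one of the two to be a non-knot. All other windows are knots, and $t$ is the window that switch 1 does not choose.

Let $\xi\in\{-1,d+1\}$ be the limiting position of the extra input relative to $(i-1)d$. The explicit formula for a divided difference shows that, as $\delta\to0$, the row of this window multiplied by $\delta\,d^2(d-1)!$ tends to
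$$\frac{(-1)^d}{\xi}\,v_{i-1}+\frac1{d-\xi}\,v_i.$$
The vector $z_T=\sum_is_iv_i$ is orthogonal to this limit exactly when
$$s_i/s_{i-1}=(-1)^d(\xi-d)/\xi.$$
This is (8) with $\beta=d+1=r-1$, so (P2) holds.

The $N-1$ limiting non-knot rows are linearly independent. Therefore $P_T$ converges to the projection onto $H\oplus\operatorname{span}(z_T)$, where $H=\{v_0,\dots,v_{N-1}\}^\perp$. The limiting row of $t$ is orthogonal to $H$. It is not orthogonal to $z_T$, because $\beta\ne1/\beta$. Hence $u_T\to\pm\bar z_T$, and (P1) holds with $V=\mathbb R^n$ and no error. ∎

### D Proof of Theorem 4

By (5), with probability at least $1-\alpha/2$,
$$|\langle v,\varepsilon\rangle|\le C\sqrt{\log n}\,\|v\|\tag{9}$$
for every $v$ that is polynomial of degree at most $r$ on an index interval and zero elsewhere. In each part below we add one more event of probability at least $1-\alpha/2$. Neither event depends on $T$ or $\ell$.

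Fix a contrast $u$ and put $F_j=\sum_{i>t_j}u_i^2$. For $k\ge0$, the $k$-th *shell* is the set of $j\in\{j_0+2,\dots,J-1\}$ with $4^{-k-1}<F_j\le4^{-k}$. It is a run of consecutive integers. Its *range* is the union of the corresponding index intervals $(t_j,t_{j+1}]$.

Outside these ranges and their mirror images on the left, $u$ is supported on a bounded number of pieces, to which (9) applies. It therefore suffices to bound the contribution of the $k$-th range to $\langle u,\varepsilon\rangle$ by $2^{-k}$ times the claimed bound. We multiply $u$ by $2^k$, so that
$$1/4<F_j\le1\quad\text{throughout the shell.}$$

#### Part a): the linear case

Put $m_j=|I_j|$, $e_j=\|u_{I_j}\|$ and $a_j=u_{t_j+1}$. Over the shell, $\sum m_j\le2n$ and $\sum e_j^2\le2$.

Let $\theta_i\in[0,1]$ be the relative position of $x_i$ in the span of $I_j$. Let $w$ vanish before $I_j$, equal $u$ after $I_j$, and satisfy
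$$w_i=a_{j+1}\theta_i=u_i-a_j(1-\theta_i)\quad\text{on } I_j.$$
Substituting the two expressions into (4) gives
$$F_{j+1}=-a_{j+1}\sum_{t_j<i\le t_{j+1}}u_i\theta_i,\qquad F_j=a_j\sum_{t_j<i\le t_{j+1}}u_i(1-\theta_i).$$
Thus, for every $j$ in the shell except the last,
$$1/4\le\min(|a_j|,|a_{j+1}|)\,\sqrt{m_j}\,e_j.$$
For these $j$, define the positive integer $\omega_j=\lceil e_j/\min(|a_j|,|a_{j+1}|)\rceil$. Then $\omega_j\le8\sqrt{m_j}\,e_j^2$, and Hölder's inequality gives
$$\sum_j\omega_j^{2/3}\le4\Big(\sum_jm_j\Big)^{1/3}\Big(\sum_je_j^2\Big)^{2/3}\le8n^{1/3}.\tag{10}$$

Call an index interval with span $L$ *$\omega$-isolated* if at most $4\omega^2$ of its inputs lie within $L/(4\omega)$ of its endpoints. The piece $I_j$ is $\omega_j$-isolated. Indeed, its end values are at least $e_j/\omega_j$ in magnitude and its slope is at most $2e_j/L$. Hence $|u_i|\ge e_j/(2\omega_j)$ at each such input.

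We claim that at most $68\omega^4$ intervals $\{i,\dots,i'\}$ with a given first index $i$ are $\omega$-isolated. Put $M=4\omega^2$. At most $M$ of them have $i'\le i+M$. For the others, put $d=x_{i+M}-x_i$. Isolation at the left end gives $d<L<4\omega d$. Isolation at the right end shows that two admissible right endpoints whose indices differ by at least $M$ are more than $d/(4\omega)$ apart. So there are at most $16\omega^2M$ further intervals, and the claim follows.

Choose an absolute constant $A$ with $\sum_{\omega\ge1}68\omega^4e^{-A\omega^{2/3}}\le1/2$. The number of chains of consecutive intervals that are $\omega_j$-isolated, for some integers satisfying (10), is at most
$$n\,e^{8An^{1/3}}\sum_{l\ge0}\Big(\sum_{\omega\ge1}68\omega^4e^{-A\omega^{2/3}}\Big)^l\le2n\,e^{8An^{1/3}}.$$
This collection depends only on the inputs.

Each chain has at most $8n^{1/3}$ intervals. After the last index of each interval is removed, the vectors that are linear on each interval and zero elsewhere form a space of dimension at most $16n^{1/3}$. By (5), with probability at least $1-\alpha/2$, the projection of $\varepsilon$ onto every such space has norm at most $Cn^{1/6}$. This handles the shell except for its last piece, which is covered by (9). ∎

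#### Part b): the quadratic case

*Step 1: an exact identity.* The pieces $I_{j-1}$ and $I_j$ share the inputs $\xi_j=x_{t_j+1}$ and $\xi_j'=x_{t_j+2}$. Write $u(x_i)=u_i$, and put
$$\delta_j=\xi_j'-\xi_j,\qquad L_j=\xi_{j+1}'-\xi_j,\qquad s_j=\frac{u(\xi_j')-u(\xi_j)}{\delta_j},\qquad A_j=|s_j|\min(L_{j-1},L_j).$$
Thus $L_j$ is the span of $I_j$, and $s_j$ is the common derivative of $p_{j-1}$ and $p_j$ at $(\xi_j+\xi_j')/2$.

In this part, $m_j$ is the size of $I_{j-1}\cup I_j$ and $e_j$ is the norm of $u$ on that set. Set aside the first element of the shell. Since an index belongs to at most three consecutive pieces, the remaining elements satisfy $\sum m_j\le4n$ and $\sum e_j^2\le4$.

Fix $j$ and define
$$q_-(x)=\frac{(x-\xi_{j-1})(x-\xi_{j-1}')}{(\xi_j'-\xi_{j-1})(\xi_j'-\xi_{j-1}')},\qquad q_+(x)=\frac{(\xi_{j+1}-x)(\xi_{j+1}'-x)}{(\xi_{j+1}-\xi_j)(\xi_{j+1}'-\xi_j)}.$$
These take values in $[0,1]$ at the inputs of $I_{j-1}$ and $I_j$, respectively. Put $\rho=q_-(\xi_j)$ and $\rho'=q_+(\xi_j')$. Then $0\le\rho\le1-\delta_j/L_{j-1}$ and $0\le\rho'\le1-\delta_j/L_j$.

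Solve $aq_-+a'q_+=u$ at $\xi_j$ and $\xi_j'$. With $h_j=s_j\delta_j/(1-\rho\rho')$, the solution is
$$a=h_j+u(\xi_j)\frac{1-\rho'}{1-\rho\rho'},\qquad a'=-h_j+u(\xi_j')\frac{1-\rho}{1-\rho\rho'}.$$
In particular,
$$|h_j|\le A_j,\qquad|a-h_j|\le e_j,\qquad|a'+h_j|\le e_j.\tag{11}$$

Let $w$ have the polynomial $0$ on the pieces before $I_{j-1}$, the polynomial $aq_-$ on $I_{j-1}$, the polynomial $p_j-a'q_+$ on $I_j$, and the polynomials of $u$ afterwards. These agree at all shared inputs, so $w\in S_T$. By (4),
$$F_j=-\sum_{i\in I_{j-1}\cup I_j}u_i\chi_i,\qquad\chi_i=\begin{cases}aq_-(x_i),&x_i<\xi_j,\\-a'q_+(x_i),&x_i\ge\xi_j.\end{cases}\tag{12}$$
Consequently,
$$1/4\le(A_j+e_j)\sqrt{m_j}\,e_j.\tag{13}$$

*Step 2: stiff knots.* Let $\eta>0$ be a small absolute constant. The constants in the error terms $O(\gamma_j)$ and $O(e_j)$ below do not depend on $\eta$. Put $\gamma_j=n^{1/3}e_j^2$, and call $j$ *stiff* if
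$$m_j\le n^{2/3}\quad\text{and}\quad\gamma_j\le\eta^2.$$
Since $\sum m_j\le4n$ and $\sum\gamma_j\le4n^{1/3}$, only $O(n^{1/3})$ elements of the shell are not stiff.

For stiff $j$ we have $\sqrt{m_j}\,e_j^2\le\gamma_j$, so (13) gives $e_j\le5\gamma_jA_j$. With $d_j=5e_j/|s_j|$, it follows that
$$d_j\le25\gamma_j\min(L_{j-1},L_j),\qquad e_j\le\eta n^{-1/6},\qquad A_j\ge\frac{n^{-1/6}}{5\eta}.\tag{14}$$
Also $\delta_j\le2e_j/|s_j|\le d_j$.

*Step 3: a piece between two stiff knots.* Suppose that $j$ and $j+1$ are stiff, and let $e=\min(e_j,e_{j+1})$. Write
$$p_j(x)=g(x)+\mu\,\frac{(x-\xi_j)(\xi_{j+1}'-x)}{L_j},$$
where $g$ is the linear interpolant of the two end values. Then $|g|\le e$ on the span of the piece, and $|g'|\le2e/L_j$. Differentiating gives
$$s_j=g'+\mu(1-\delta_j/L_j),\qquad s_{j+1}=g'-\mu(1-\delta_{j+1}/L_j).$$
By (14), $\mu=s_j(1+O(\gamma_j))=-s_{j+1}(1+O(\gamma_{j+1}))$. Hence
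$$s_{j+1}=-s_j\big(1+O(\gamma_j+\gamma_{j+1})\big).\tag{15}$$

At every input of the piece, $|p_j-g|\le2e$. Such an input is therefore within $4e/|\mu|\le\min(d_j,d_{j+1})$ of an end of the span. The inputs thus form a left group containing $\xi_j,\xi_j'$ and a right group containing $\xi_{j+1},\xi_{j+1}'$. The two groups are separated by one gap $\Delta_j$, with
$$L_j-2\min(d_j,d_{j+1})\le\Delta_j\le L_j.\tag{16}$$

*Step 4: the contrast on a cluster.* Suppose that $j-1,j,j+1$ are stiff. Let the *cluster* $C_j$ be the union of the right group of $I_{j-1}$ and the left group of $I_j$. Let $\bar x_j$ and $\bar u_j$ be the means of $x_i$ and $u_i$ on it.

By Step 3, $|p_j''|=O(|s_j|/L_j)$ and $|p_{j-1}''|=O(|s_j|/L_{j-1})$. By (14), every first divided difference of $u$ within $C_j$ therefore equals $s_j(1+O(\gamma_j))$. The squared norm of a centered vector is proportional to the sum of its squared pairwise differences. It follows that
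$$u_i=\bar u_j+s_j(x_i-\bar x_j)+R_i\quad\text{on } C_j,\qquad\|R_{C_j}\|\le C\gamma_j\|u_{C_j}\|.\tag{17}$$
The remainder $R$ is quadratic on each of two index intervals that partition $C_j$.

The identity (12) determines the mean. On the left group of $I_j$ we have $q_+=1+O(d_j/L_j)$, and on its right group $q_+=O(d_j/L_j)$. The corresponding statements hold for $q_-$. Together with (11), they give
$$\chi_i=h_j\mathbf 1\{i\in C_j\}+O(e_j).$$
Since $\sqrt{m_j}\,e_j^2\le\gamma_j$, identity (12) becomes $F_j=-h_j|C_j|\bar u_j+O(\gamma_j)$.

By (14) and (16),
$$1-\rho=\frac{2\delta_j}{\Delta_{j-1}}(1+O(\gamma_j)),\qquad1-\rho'=\frac{2\delta_j}{\Delta_j}(1+O(\gamma_j)).$$
Using $1-\rho\rho'=(1-\rho)+\rho(1-\rho')$ and $F_j>1/4$, we conclude that
$$\bar u_j=-\frac{2F_j}{s_j}\cdot\frac{\Delta_{j-1}^{-1}+\Delta_j^{-1}}{|C_j|}\,\big(1+O(\gamma_j)\big).\tag{18}$$

*Step 5: vectors that depend only on the inputs.* For any threshold, divide the inputs into groups by cutting at all gaps above it. At most $n$ different divisions arise. For each division, define vectors $\phi$ and $\psi$ that vanish on the first and last groups. On any other group $G$, with mean input $\bar x$ and bounding gaps $\Delta,\Delta'$, set
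$$\phi_i=\pm(x_i-\bar x),\qquad\psi_i=\pm\frac{1/\Delta+1/\Delta'}{|G|},$$
with the sign alternating from group to group.

A union bound over $O(n^3)$ normal variables shows that, with probability at least $1-\alpha/2$,
$$|\langle v_I,\varepsilon\rangle|\le C\sqrt{\log n}\,\|v_I\|\tag{19}$$
for all these vectors $v=\phi,\psi$ and all index intervals $I$.

*Step 6: summation.* Divide the stiff elements of the shell into *stretches* of consecutive elements, each with $\sum\gamma_j\le\eta$. A greedy division uses $O(n^{1/3})$ stretches.

Fix a stretch, and let $U$ be the union of the clusters of its interior elements. By (15), the signs of $s_j$ alternate, and $S/2\le|s_j|\le2S$ for some $S>0$. By (14) and (16), the gaps inside these clusters are at most $10\eta n^{-1/6}/S$. The gaps that bound them are at least $n^{-1/6}/(20\eta S)$. For small $\eta$, the clusters are therefore groups of the division with threshold $n^{-1/6}/S$.

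For the vectors $\phi,\psi$ of this division, (17) and (18) give
$$u=\lambda_j\phi+\lambda_j'\psi+R\quad\text{on } C_j,\qquad|\lambda_j|=|s_j|,\qquad|\lambda_j'|=\frac{2F_j}{|s_j|}(1+O(\gamma_j)).$$
Each of the sequences $\lambda_j$ and $\lambda_j'$ has constant sign on the stretch. The logarithms of their absolute values have bounded total variation, by (15), the bound $\sum\gamma_j\le\eta$, and the monotonicity of $F_j\in(1/4,1]$. Hence the maximum and the total variation of $|\lambda_j|$ are at most $C\min_j|\lambda_j|$, and likewise for $\lambda_j'$.

Summation by parts and (19) bound the contribution of the first two terms by
$$C\sqrt{\log n}\,\Big(\min_j|\lambda_j|\,\|\phi_U\|+\min_j|\lambda_j'|\,\|\psi_U\|\Big)\le C\sqrt{\log n}\,\|u_U\|,$$
where the last inequality follows from (17). By (9) and (17), the remainder contributes at most
$$C\sqrt{\log n}\sum_j\gamma_j\|u_{C_j}\|\le C\sqrt{\log n}\,\|u_U\|.$$

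A piece $I_j$ is covered by clusters whenever $j$ and $j+1$ are both interior to a stretch. This holds for all but $O(n^{1/3})$ pieces of the shell, and (9) applies to the uncovered parts of the others. We have thus partitioned the range into $O(n^{1/3})$ intervals $I$, each with $|\langle u_I,\varepsilon\rangle|\le C\sqrt{\log n}\,\|u_I\|$. The Cauchy–Schwarz inequality gives the bound $Cn^{1/6}\sqrt{\log n}$. ∎

### E Proof of Theorem 5

The upper bounds for $K_r^+$ follow from Theorem 1 b) when $r=0$, from Theorem 4 when $r\in\{1,2\}$, and from Theorem 1 a) when $r\ge3$.

For $r\ge1$, the lower bounds for $K_r$ follow from Theorem 3, since $\widehat Z$ is one of the variables in the maximum that defines $K_r$. For $r=0$, take every window as a knot, so that $P_T$ is the identity. The contrasts of $\lfloor n/2\rfloor$ disjoint windows are orthonormal, which gives $K_0\ge c\sqrt{\log n}$ for large $n$. Finally, $K_r\le K_r^+$. ∎
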